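# Distributed Linear Protocols over Correlated Networks: Contractivity Is Necessary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yi, Lei, Chen, Hong and Shi showed that projection consensus solves network linear equations over ∗-mixing random networks, and traced this robustness to contractivity. We prove a converse for all linear protocols with locally determined coefficients. Such a protocol avoids exponential mean-squared growth on every ∗-mixing network if and only if it is a cascade of stages, each nonexpansive in an $\ell_p$ sum of local norms. The exponent and the norms do not depend on the network or its size. Every $p\in[1,\infty]$ occurs. For a stage with a nonzero equilibrium, however, one can take $p=2$ if it conserves a sum, and must take $p=\infty$ otherwise. For identical nodes with Laplacian coupling, the worst growth rate over all networks is given exactly by two linear matrix inequalities. Finally, an internally convergent linear protocol can compute least-squares solutions on all persistently connected ∗-mixing networks if and only if every local data matrix has full column rank.

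## I. Introduction

### A. Motivation

Link failures in a communication network are often correlated, and the designer of a distributed algorithm rarely knows how. Projection consensus [2] does not need this knowledge. Yi et al. [1] proved that it converges exponentially in mean square over ∗-mixing networks with a connected persistent graph; see also [4]. Their analysis starts from the fact that the sum of the squared node errors never increases. For directed networks, Mou, Liu and Morse [3] use a norm built on the largest node error. In contrast, the guarantees for gradient tracking and related methods [5], [6] require parameters matched to the network.

The lesson drawn in [1] is that contractivity lets an algorithm overcome correlations. We ask whether anything else can.

Existing converse theorems do not settle this question. For a fixed number of nodes, joint spectral radius theory supplies an extremal norm [7], [8], but that norm has no local structure and changes with the number of nodes. Separable Lyapunov functions are known for monotone systems [9], whereas projections and momentum terms are not monotone. Converse passivity theorems [10] test a system against all passive environments, so the quadratic notion of energy is part of their hypothesis. Here a node meets only other nodes running the same protocol. Even for scalar consensus, quadratic Lyapunov functions may fail to exist [11], as may a common strictly contracting seminorm [12].

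### B. Problem Definition

In a network linear equation $\mathbf z=\mathbf H\mathbf y$ with $\mathbf y\in\mathbb R^m$, node $i$ holds a block $(\mathbf H_i,\mathbf z_i)$. Its update coefficients usually depend on $\mathbf H_i$, which we regard as its *type*.

In general, fix a finite set of types, and a finite-dimensional real state space $X_a$ for each type $a$. A *node set* is a finite set $V$ with a type $a(i)$ for each $i\in V$. Its state space is $X_V=\bigoplus_{i\in V}X_{a(i)}$. Graphs are undirected. Their nodes and edge ends may carry marks from a fixed finite alphabet, recording for instance a link direction or a sampled row.

**Definition 1.** A *protocol* assigns a linear map $M(G)$ of $X_V$ to every graph $G$ on every node set $V$, so that:

- **(P1)** $M(\pi G)=P_\pi M(G)P_\pi^{-1}$ for every type-preserving relabeling $\pi$, where $P_\pi$ relabels the node states.
- **(P2)** $M(G\sqcup G')=M(G)\oplus M(G')$ for disjoint unions.

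Over a graph process $\langle\mathcal G\rangle$, the state evolves by

$$s(t+1)=M(\mathcal G(t))\,s(t).\tag{1}$$

Thus nodes have no identifiers, and their coefficients do not depend on nodes outside their current component. The memory is any fixed finite size, and constant inputs can be stored in the state. With Metropolis weights, the definition covers projection consensus, its randomized Kaczmarz version, and constant-parameter gradient-tracking and momentum methods on quadratic problems.

As in [1], the process $\langle\mathcal G\rangle$ is *∗-mixing* if there are numbers $\lambda_k\downarrow0$ with

$$|\mathbb P(\mathsf A\cap\mathsf B)-\mathbb P(\mathsf A)\mathbb P(\mathsf B)|\le\lambda_k\,\mathbb P(\mathsf A)\mathbb P(\mathsf B)$$

whenever $\mathsf A$ depends on the graphs up to some time $t$ and $\mathsf B$ on those from time $t+k$ onward. It is *persistently connected* if, for some $q>0$, the edges that are present with probability at least $q$ at every time form a connected graph.

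### C. Main Results

(i) A protocol has no exponential growth on any such network if and only if each of its irreducible stages is nonexpansive in an $\ell_p$ sum of local norms (Theorem 1). The hypothesis concerns each network separately. It includes no dissipation inequality and no bound uniform in the network size.

(ii) A stable stage with a nonzero equilibrium works by one of the two mechanisms of [1] and [3]: a sum of squares or a maximum. The presence of a conservation law decides which (Theorem 2).

(iii) For identical nodes with Laplacian coupling, the worst growth rate is computable by semidefinite programming (Theorem 3).

(iv) The conclusion of [1] asks for an exponentially convergent least-squares algorithm. We determine exactly when an internally convergent linear protocol provides one on all such networks (Theorem 4).

To our knowledge, no characterization of the kind in (i) and (ii) has been published.

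### D. Paper Organization

Section II presents the structure theorems, and Section III treats least squares. Section IV gives examples, and Section V concludes. The theorems are proved in the appendices.

**Notation and Terminology.** The spectral radius is denoted by $\mathrm{sr}(\cdot)$. An unsubscripted $\|\cdot\|$ is any fixed norm. For a family $e=(e_a)$ with $e_a\in X_a$, the state $e_V$ has entry $e_{a(i)}$ at node $i$. For functions $\varphi=(\varphi_a)$ we write $\Phi(s)=\sum_i\varphi_{a(i)}(s_i)$, and similarly $\Psi$ for $\psi$.

The *lazy Metropolis* matrix $W(G)$ is the stochastic matrix with $W_{ij}=1/(2\max\{d_i,d_j\})$ on edges and zero on nonedges, where $d_i$ is the degree. It satisfies $0\preceq W\preceq I$.

## II. Contractive Structure of Stable Protocols

### A. Stages and Mixed Norms

The *growth rate* of a protocol is

$$\rho=\sup\ \mathrm{sr}\big(M(G_n)\cdots M(G_1)\big)^{1/n},$$

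where the supremum is over all node sets, all $n$, and all graphs $G_1,\dots,G_n$ on that node set.

A family of subspaces $U_a\subseteq X_a$ is *invariant* if every $M(G)$ preserves $\bigoplus_iU_{a(i)}$. A protocol on $X\neq0$ is *irreducible* if its only invariant families are $0$ and $X$. Choose a maximal chain of invariant families

$$0=U^0\subsetneq U^1\subsetneq\dots\subsetneq U^L=X.$$

The protocols induced on the quotients $U^j/U^{j-1}$ are irreducible, and we call them the *stages*. After a change of coordinates at each node, all the $M(G)$ are block triangular with the stages on the diagonal. The protocol is therefore a cascade, and $\rho$ is the largest growth rate of its stages.

Given norms $|\cdot|_a$ on $X_a$, define

$$\|s\|_p=\Big(\sum_{i\in V}|s_i|_{a(i)}^p\Big)^{1/p},\qquad \|s\|_\infty=\max_{i\in V}|s_i|_{a(i)}.$$

A protocol is *$p$-nonexpansive* if one choice of these local norms gives $\|M(G)s\|_p\le\|s\|_p$ for all graphs, of all sizes, and all $s$.

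### B. Main Result

**Theorem 1.** *(i) For every protocol, the following are equivalent.*

*(a) For every node set, every persistently connected ∗-mixing process and every initial state, $\limsup_{t\to\infty}\mathbb E[\|s(t)\|^2]^{1/t}\le1$.*

*(b) $\rho\le1$.*

*(c) Each stage is $p$-nonexpansive for some $p\in[1,\infty]$, which may depend on the stage.*

*(d) On each node set there is a constant $c$ such that $\|s(t)\|\le c\,t^{L-1}\|s(0)\|$ for all $t\ge1$ and all graph sequences.*

*(ii) Suppose these conditions hold. Fix a node set and one graph sequence $G_0,G_1,\dots$ along which every state tends to zero. Let $\langle\mathcal G\rangle$ be any ∗-mixing process such that, for each $n$,*

$$\inf_t\ \mathbb P\big(\mathcal G(t)=G_0,\dots,\mathcal G(t+n-1)=G_{n-1}\big)>0.$$

*Then $\mathbb E\|s(t)\|^2\le c\mu^t\|s(0)\|^2$ for some $c>0$ and $\mu\in(0,1)$.*

Applying the theorem to $M/\rho$ gives an exact formula. For an irreducible protocol with $0<\rho<\infty$,

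$$\rho=\min_{p\in[1,\infty]}\ \min_{(|\cdot|_a)}\ \sup_G\|M(G)\|_p .\tag{2}$$

The left side involves arbitrarily long sequences on arbitrarily large networks. The right side involves one step, and by (P2) only connected graphs. For pairwise gossip it involves at most two nodes.

The proof is in Appendix A, and its main part is (b)⇒(c). We first look for convex local functions whose sum decreases on finitely many test updates. This is a linear program. If it is infeasible, its dual solution tells us how to copy and relabel the test graphs so that their outputs reproduce their inputs with a gain, which gives an unstable network. Otherwise, compactness yields convex functions that pass all tests. A fixed-point argument then turns them into powers of norms.

The duality step is the one behind the Blackwell–Sherman–Stein theorem [16]. It resembles the Hahn–Banach construction of entropy in [17] and the use of many copies in complete passivity [18]. The fixed-point step is adapted from the proof by Lindenstrauss and Tzafriri [19] that Orlicz sequence spaces contain some $\ell_p$. Krivine's theorem [20] suggested that an exponent should appear at all.

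### C. Protocols with an Equilibrium: Two Mechanisms

An *equilibrium* is a family $e=(e_a)$ with $M(G)e_V=e_V$ for all graphs. Consensus states are the usual example. A *conservation law* is a family of linear functionals $\ell=(\ell_a)$ such that every $M(G)$ preserves $\sum_i\ell_{a(i)}(s_i)$.

**Theorem 2.** *Consider an irreducible protocol with $\rho\le1$ and a nonzero equilibrium.*

*(i) If it has no nonzero conservation law, it is $p$-nonexpansive for $p=\infty$ and for no other $p$.*

*(ii) If it has a nonzero conservation law, it is $2$-nonexpansive. For any given equilibrium $e\ne0$, the norms can be chosen so that, for some conservation law $\ell$,*

$$|u+\tau e_a|_a^2=|u|_a^2+2\tau\ell_a(u)+\tau^2|e_a|_a^2\qquad(u\in X_a,\ \tau\in\mathbb R).\tag{3}$$

*Moreover, for any given conservation law $\ell\neq0$ there is an equilibrium $e$ with $\ell_a(e_a)>0$ whenever $\ell_a\ne0$.*

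The last statement says that a node able to carry a conserved quantity must also hold a share of it at equilibrium. This will be the obstruction to least squares. The proof is in Appendix B.

### D. Identical Nodes: Explicit Growth Rate

**Theorem 3.** *Suppose there is one type and $M(G)=I\otimes A-(I-W(G))\otimes B$, with lazy Metropolis weights. Then*

$$\rho=\inf\big\{r>0:\ \exists\,Q\succ0,\ \ A^TQA\preceq r^2Q,\ \ (A-B)^TQ(A-B)\preceq r^2Q\big\}.\tag{4}$$

On two nodes, the growth rate is the joint spectral radius of $\{A,A-B\}$, and whether it is at most one is undecidable [21]. Allowing all network sizes makes the problem a semidefinite one. Quadratic certificates, used as sufficient conditions in works such as [6], thus lose nothing for this class. The result is analogous to the lossless S-procedure [22]. The proof is in Appendix C.

## III. Linear Protocols for Least-Squares Solutions

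### A. The Solvers

Let type $a$ hold a block $\mathbf H_a$, and suppose the blocks together have rank $m$. On a node set containing all types, the least-squares solution $\mathbf x^*_{\rm LS}$ is then unique. Graphs in this section are unmarked.

**Definition 2.** A *linear least-squares solver* is a protocol together with linear input maps $B_a$ and output maps $C_a$. On every node set containing all types, and for every persistently connected ∗-mixing process, it must satisfy:

- **(S1)** From every initial state, $s(t)$ converges in mean square to some limit.
- **(S2)** For all data $\mathbf z$, if $s_i(0)=B_{a(i)}\mathbf z_i$, then every output $C_{a(i)}s_i(t)$ tends to $\mathbf x^*_{\rm LS}$ in mean square.

Condition (S1) is internal convergence. It does not require a correct answer after a wrong initialization.

### B. Main Result

**Theorem 4.** *A linear least-squares solver exists if and only if $\mathrm{rank}(\mathbf H_a)=m$ for every type $a$. When one exists, it can be chosen to converge exponentially.*

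On fixed graphs, least squares can be solved exponentially fast without a small step-size [14]. The difficulty of switching graphs was noted in [13, Sec. 6.4]. Theorem 4 shows that one rank-deficient block rules out every linear solver, whatever its memory and however slow its convergence. Projection consensus for consistent equations needs no such rank condition.

Sufficiency follows from a variant of the equalizing algorithms of Lu and Tang [15]. The new part is necessity, proved in Appendix D. The theorem does not cover diminishing step-sizes, parameters tuned to the network, identifiers, or nonlinear steps such as averaging the matrices $\mathbf H_i^T\mathbf H_i$ and inverting the result [23].

## IV. Examples

**Example 1 (Every exponent occurs).** Take one type with $X=\mathbb R$, and fix $1<p<\infty$. Put $u=(1,2)^T$ and $v=(1,2^{p-1})^T$. Let $M$ act as $uv^T/(v^Tu)$ on each component that is a single directed edge, and as the identity on all other components. By the equality case of Hölder's inequality, this matrix has norm one for the exponent $p$, and norm greater than one for every other exponent. The copying map $(x,y)\mapsto(x,x)$ and its transpose similarly force $p=\infty$ and $p=1$.

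Running two of these protocols side by side gives $\rho\le 1$ with no common exponent. The stages in Theorem 1 therefore cannot be omitted.

**Example 2 (The exact momentum threshold).** Let $\Pi_i$ be the projection onto the local solution set of a consistent equation, and consider

$$\mathbf x_i(t+1)=\Pi_i\Big(\sum_jW_{ij}(t)\mathbf x_j(t)\Big)+\beta\big(\mathbf x_i(t)-\mathbf x_i(t-1)\big),\qquad0<\beta<1.$$

Use lazy Metropolis weights, start in the local solution sets, and suppose some type has $\ker\mathbf H_a\ne0$. We show that the error protocol satisfies

$$\rho\le1\iff\beta\le\frac{5-\sqrt{17}}4\approx0.219 .$$

The error $\varepsilon_i$ and its last increment $v_i$ lie in $\ker\mathbf H_i$. Put $u=\varepsilon+\beta v/(1-\beta)$. The compression of $(I-W)\otimes I_m$ to $\bigoplus_i\ker\mathbf H_i$ is symmetric with spectrum in $[0,1]$. On its eigenspace for $\lambda$, the pair $(u,v)$ evolves by

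$$A_\lambda=\begin{pmatrix}1-\frac{\lambda}{1-\beta}&\frac{\lambda\beta}{(1-\beta)^2}\\[2pt]-\lambda&\beta+\frac{\lambda\beta}{1-\beta}\end{pmatrix},\qquad\det A_\lambda=\beta .$$

A real matrix $\begin{pmatrix}a&b\\b'&d\end{pmatrix}$ has spectral norm

$$\tfrac12\sqrt{(a+d)^2+(b-b')^2}+\tfrac12\sqrt{(a-d)^2+(b+b')^2}.$$

Hence, among the norms $(u^2+cv^2)^{1/2}$, the choice $c=\beta/(1-\beta)^2$ minimizes the norm of $A_\lambda$ for every $\lambda$. The minimum is

$$\tfrac12\big(\sqrt{\Delta^2+4\beta}+|\Delta|\big),\qquad \Delta=1-\beta-\lambda\frac{1+\beta}{1-\beta}.$$

This is at most one exactly when $\lambda\le2(1-\beta)^2/(1+\beta)$. Requiring it for all $\lambda\le1$ gives the stated bound on $\beta$, and proves sufficiency.

For necessity, restrict to one type and one direction in its kernel. The resulting protocol on $\mathbb R^2$ is irreducible: $A_0$ preserves only the two axes, and the coupling $A_1-A_0$ preserves neither. It has the equilibrium $(1,0)$, and its conservation laws are the multiples of $u$. If $\rho\le1$, identity (3) gives a nonexpansive norm of the form $(u^2+cv^2)^{1/2}$. A single edge realizes $\lambda=1$, so the bound is necessary.

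The same expression $2(1-\beta)^2/(1+\beta)$ is a limiting case of the sufficient circle-criterion bound for the centralized heavy-ball method [24].

## V. Conclusions

For linear protocols with local coefficients, stability under arbitrary correlations is equivalent to stagewise nonexpansiveness in an $\ell_p$ sum of local norms. This equivalence gives exact growth rates, an exact momentum threshold, and an exact solvability condition for least squares.

The unstable networks in our proof may be large, and we give no bound on their size. We prove instability along periodic sequences and in mean square on ∗-mixing networks. An almost sure version and a version for nonlinear protocols are left open.

## Appendix A. Proof of Theorem 1

We use three classical results in the appendices.

- **Motzkin.** If a finite system $f_j\ge0$, $h_k>0$ of homogeneous linear inequalities has no solution, then $\sum\pi_jf_j+\sum c_kh_k\equiv0$ for some $\pi,c\ge0$ with $c\ne0$.
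- **Schauder–Tychonoff.** A continuous self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point.
- **Markov–Kakutani.** A commuting family of continuous affine self-maps of such a set has a common fixed point.

All permutations below preserve types.

### A.1 Preliminary Lemmas

**Lemma 1.** *If $\rho\le1$ and $D$ is a convex combination of permutations of the nodes of $G$, then $\mathrm{sr}(DM(G))\le1$.*

*Proof.* By (P1), a product $P_nM(G)\cdots P_1M(G)$ with permutations $P_j$ equals $PR$, where $P$ is a permutation and $R$ is a product of protocol matrices. If $P^k=I$, then $(PR)^k$ is itself a product of protocol matrices. Thus $\mathrm{sr}(PR)\le1$, and $|\mathrm{tr}(PR)|\le\dim X_V$.

The trace of $(DM(G))^n$ is a convex combination of such traces, so it is bounded in $n$. The claim follows from $\mathrm{sr}(F)=\limsup_n|\mathrm{tr}F^n|^{1/n}$. ∎

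**Lemma 2.** *Let $\rho\le1$ and $0<\theta<1$. Given finitely many graphs $G_k$ and nonzero states $x^k$ on them, there are convex functions $\varphi_a:X_a\to\mathbb R$ with*

$$\Phi\big(\theta M(G_k)x^k\big)<\Phi(x^k)\quad\text{for all }k.$$

*Proof.* Take the node sets $V_k$ to be disjoint, and write $k(i)=k$ for $i\in V_k$. Let $x_i$ and $y_i$ be the entries at node $i$ of $x^k$ and $\theta M(G_k)x^k$. Consider the following system in real numbers $\alpha_i,\beta_i$ and linear functionals $g_i$ on $X_{a(i)}$:

$$\beta_j-\alpha_i-g_i(y_j-x_i)\ge0\ \ \text{ if }a(i)=a(j),\qquad\sum_{i\in V_k}(\alpha_i-\beta_i)>0\ \ \text{ for all }k.$$

Given a solution, put $\varphi_a(u)=\max_{a(i)=a}\{\alpha_i+g_i(u-x_i)\}$, with $\varphi_a=0$ for absent types. Then $\varphi_{a(i)}(x_i)\ge\alpha_i$ and $\varphi_{a(j)}(y_j)\le\beta_j$, which proves the lemma.

Suppose there is no solution. Motzkin's theorem gives $c\ge0$ with $c\ne0$, and numbers $\pi_{ij}\ge0$ supported on pairs of equal type, such that

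$$\sum_j\pi_{ij}=c_{k(i)},\qquad\sum_i\pi_{ij}=c_{k(j)},\tag{5}$$

$$\sum_j\pi_{ij}\,y_j=c_{k(i)}\,x_i.\tag{6}$$

Discard the graphs with $c_k=0$, whose rows and columns of $\pi$ vanish. Let $G$ be the disjoint union of the others, and let $x\neq0$ be their joint state. Let $D_\pi$ have blocks $(\pi_{ij}/c_{k(i)})I$. Equation (6) reads $D_\pi M(G)x=x/\theta$, so

$$\mathrm{sr}(D_\pi M(G))>1.\tag{7}$$

The nonnegative solutions of (5) form a rational polyhedral cone, in which rational points are dense. Conditions (7) and $c_k>0$ are open and unchanged by scaling. Dropping (6), we may therefore assume that $c$ and $\pi$ are integers satisfying (5) and (7).

Let $\hat G$ be the disjoint union of $c_k$ copies of each $G_k$, so that node $i$ has $c_{k(i)}$ copies. By (5), some permutation $P$ moves exactly $\pi_{ij}$ copies of $j$ to positions of copies of $i$, for all $i$ and $j$. Let $J$ be the average of all permutations that preserve each set of copies.

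The subspace of states that are constant on each set of copies is invariant under $JPM(\hat G)$. On it, this map acts as $D_\pi M(G)$. Hence (7) contradicts Lemma 1 with $D=JP$. ∎

Call $\varphi=(\varphi_a)$ a *potential* if each $\varphi_a:X_a\to[0,\infty]$ is convex, even and zero at $0$, and

$$\Phi(\theta M(G)s)\le\Phi(s)\quad\text{for all }G,\ s\text{ and }0<\theta<1.\tag{8}$$

The set $\mathcal K$ of potentials is closed under positive linear combinations and under dilations $\varphi\mapsto\varphi(\delta\,\cdot)$. Its defining conditions are closed under pointwise convergence in $[0,\infty]$, so $\mathcal K$ is compact by Tychonoff's theorem. A finite-valued potential is continuous, and therefore satisfies (8) also for $\theta=1$.

Fix a basis of each $X_a$. Let $\nu(\varphi)$ be the sum of the values of the $\varphi_a$ at all these basis vectors, and put $\mathcal K_1=\{\varphi\in\mathcal K:\nu(\varphi)=1\}$.

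**Lemma 3.** *If $\rho\le1$ and $X\ne0$, then $\mathcal K_1$ is nonempty.*

*Proof.* The nonnegative convex even families that vanish at $0$ and have $\nu=1$ form a compact set. It therefore suffices to satisfy finitely many instances of (8), and we may assume $s\ne0$ in each.

Apply Lemma 2 to these graphs, with both states $\pm s$ and with the largest of the values $\theta$. Adding a small positive definite quadratic form to each $\varphi_a$ preserves the strict inequalities. Now replace $\varphi_a(u)$ by $\varphi_a(u)+\varphi_a(-u)-2\varphi_a(0)$. The new functions satisfy the same inequalities. They are convex, even, zero at $0$ and positive elsewhere. They are nondecreasing along rays, which covers the smaller values of $\theta$. Finally, divide by $\nu(\varphi)>0$. ∎

### A.2 Proof of Theorem 1

**(b)⇒(c).** Each stage has growth rate at most one, so assume the protocol is irreducible. It suffices to find local *seminorms*, not all zero, for which $\|\cdot\|_p$ is nonexpansive. Their kernels form an invariant family different from $X$, and so must vanish.

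*Case 1: some $\varphi\in\mathcal K_1$ takes the value $\infty$.* Let $\Omega_a$ be the closure of $\{\varphi_a<\infty\}$. This set is convex and symmetric, and contains a basis, so it is a neighborhood of $0$. A dense convex subset of a finite-dimensional space is the whole space, so some $\Omega_a\ne X_a$. By (8) and passage to limits, every $M(G)$ preserves $\prod_i\Omega_{a(i)}$. The gauges of the sets $\Omega_a$ are the required seminorms, with $p=\infty$.

*Case 2: all members of $\mathcal K_1$ are finite-valued.* By Lemma 3, $\mathcal K_1$ is a nonempty compact convex subset of the space of real-valued functions with pointwise convergence. Convexity gives $\nu(\varphi(2\,\cdot))\ge2$. Thus

$$\varphi\mapsto\varphi(2\,\cdot)/\nu(\varphi(2\,\cdot))$$

is a continuous self-map of $\mathcal K_1$. A Schauder–Tychonoff fixed point satisfies $\varphi_a(2u)=2^p\varphi_a(u)$ for all $a$ and $u$, with a single $p\in[1,\infty)$. Define

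$$\psi_a(u)=\int_1^2\tau^{-p}\varphi_a(\tau u)\,\frac{d\tau}\tau .$$

This is a nonzero finite-valued potential. Since $\tau^{-p}\varphi_a(\tau u)$ is unchanged when $\tau$ is doubled, $\psi_a$ is homogeneous of degree $p$. Hence $\psi_a^{1/p}$ is the gauge of the symmetric convex set $\{\psi_a\le1\}$. These gauges are the required seminorms.

**(c)⇒(d).** Fix a node set. Write $M(G)=D(G)+N(G)$, where $D(G)$ is block diagonal by stages and $N(G)$ is strictly block triangular. Use the sum of the stage norms on $X_V$. Then $\|D(G)\|\le1$, and the finitely many $N(G)$ are bounded. In the expansion of a product of length $t$, every term with at least $L$ factors $N$ vanishes. There remain $O(t^{L-1})$ bounded terms.

**(d)⇒(a)** is immediate.

**(a)⇒(b).** Suppose $R=M(G_n)\cdots M(G_1)$ has spectral radius $r^n$ with $r>1$. Let $G_0$ be a complete graph on the same nodes. Consider a stationary Markov chain on $\{0,\dots,n\}$. With probability $\epsilon$ it jumps to a uniformly chosen state. Otherwise it moves from $k<n$ to $k+1$, and from $n$ to $1$. Use the graph $G_k$ when the chain is in state $k$.

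The transition matrix is positive, so the ratios of its $t$-step transition probabilities to the stationary probabilities tend to one. Thus the graph process is ∗-mixing. It is persistently connected because $G_0$ has positive stationary probability.

The process begins with $k$ repetitions of $G_1,\dots,G_n$ with probability at least $c(1-\epsilon)^{nk}$. Choose a real $s(0)$ with $\limsup_k\|R^ks(0)\|^{1/k}=r^n$. Then

$$\limsup_t\mathbb E[\|s(t)\|^2]^{1/t}\ge(1-\epsilon)r^2>1$$

for small $\epsilon$, contrary to (a).

**Part (ii).** Choose $n$ with $\|D(G_{n-1})\cdots D(G_0)\|\le1/2$. Let $q>0$ be a lower bound for the probability of this segment, and choose $\kappa\ge1$ with $\lambda_\kappa\le1/2$.

Consider the windows of length $n$ that start at multiples of $n+\kappa$. Given the earlier windows, each equals the segment with probability at least $q/2$. If $K_t$ counts the occurrences completed by time $t$, it follows that

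$$\mathbb E\,4^{-K_t}\le(1-3q/8)^{\lfloor t/(n+\kappa)\rfloor}.$$

In each nonzero term of the expansion used for (d), at most $L-1$ occurrences contain a factor $N$. Hence $\|s(t)\|\le c\,t^{L-1}2^{-K_t}\|s(0)\|$. Squaring and taking expectations proves the claim. ∎

## Appendix B. Proof of Theorem 2

### B.1 Preliminary Lemma

**Lemma 4.** *Suppose an irreducible protocol is $p$-nonexpansive with $p<\infty$, and let $e\ne0$ be an equilibrium. Then it is $2$-nonexpansive for norms that satisfy (3) with some conservation law $\ell$.*

*Proof.* For a finite-valued potential $\psi$, put

$$(S_\tau\psi)_a(u)=\tfrac12\psi_a(u+\tau e_a)+\tfrac12\psi_a(u-\tau e_a)-\psi_a(\tau e_a).$$

This is again a potential, since $M(G)(s\pm\tau e_V)=M(G)s\pm\tau e_V$.

Take $\varphi_a=|\cdot|_a^p$, let $\xi$ be a standard Gaussian variable, and put $\chi=\mathbb E\,S_\xi\varphi$. Then

$$\chi_a(\tau e_a)=|e_a|_a^p\big(\mathbb E|\xi+\tau|^p-\mathbb E|\xi|^p\big)=c_a\tau^2+o(\tau^2),\qquad c_a=\tfrac p2\,\mathbb E|\xi|^p\,|e_a|_a^p .$$

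The expansion follows by differentiating the Gaussian density. Every cluster point of $\delta^{-2}\chi(\delta\,\cdot)$ as $\delta\downarrow0$ therefore lies in

$$\mathcal K_e=\{\psi\in\mathcal K:\ \psi_a(\tau e_a)=c_a\tau^2\text{ for all }a,\tau\}.$$

So $\mathcal K_e$ is nonempty, compact and convex.

For $\psi\in\mathcal K_e$, the subspaces $\{u:\psi_a(\tau u)<\infty\text{ for all }\tau\}$ form an invariant family by (8). This family contains $e$, so it equals $X$. Thus all members of $\mathcal K_e$ are finite-valued.

The $S_\tau$ are commuting continuous affine self-maps of $\mathcal K_e$. By Markov–Kakutani, their common fixed points form a nonempty compact convex set. The maps $\psi\mapsto\delta^{-2}\psi(\delta\,\cdot)$, for $\delta>0$, commute and preserve this set. A second application gives a $\psi$ fixed by both families.

This $\psi$ is nonzero and homogeneous of degree two. As in Appendix A, the functions $\psi_a^{1/2}$ are norms for which the protocol is $2$-nonexpansive.

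Since $\psi$ is fixed by every $S_\tau$, the continuous function $\tau\mapsto\psi_a(u+\tau e_a)-c_a\tau^2$ is midpoint affine. Hence

$$\psi_a(u+\tau e_a)-c_a\tau^2=\psi_a(u)+2\tau\ell_a(u)$$

for some function $\ell_a$ with $\ell_a(0)=0$. The left side is convex in $u$. Dividing by $|\tau|$ and letting $\tau\to\pm\infty$ shows that both $\ell_a$ and $-\ell_a$ are convex. So $\ell_a$ is linear, and (3) holds.

Finally, $\Psi(M(G)s+\tau e_V)\le\Psi(s+\tau e_V)$ for all real $\tau$. The quadratic terms in $\tau$ agree, so the linear terms must agree too. Thus $\ell$ is a conservation law. ∎

### B.2 Proof of Theorem 2

Theorem 1 supplies an exponent $p$. Note that (3) implies $\ell_a(e_a)=|e_a|_a^2$. By Lemma 4, any finite exponent therefore produces a nonzero conservation law. This proves (i).

The transposed matrices $M(G)^T$ form an irreducible protocol with the same growth rate. Transposition exchanges equilibria with conservation laws. With the dual norms, it also exchanges $p$ with its conjugate exponent.

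In (ii), if $p=\infty$, the transposed protocol is $1$-nonexpansive and has a nonzero equilibrium. Lemma 4 makes it $2$-nonexpansive, and so the original protocol is $2$-nonexpansive as well. Thus a finite exponent is always available, and Lemma 4 gives (3). The last assertion follows by applying (3) to the transposed protocol, with $\ell$ as its equilibrium. ∎

## Appendix C. Proof of Theorem 3

Put $A_0=A$ and $A_1=A-B$. If $(r,Q)$ is feasible in (4), then by convexity $A-\lambda B$ has $Q$-norm at most $r$ for all $\lambda\in[0,1]$. Diagonalizing $I-W(G)$ shows that $M(G)$ has $(I\otimes Q)$-norm at most $r$. Hence $\rho\le r$.

For the converse, the invariant families are the common invariant subspaces of $A$ and $B$. Each stage therefore has the same form as $M$. Rescaling the stages makes the off-diagonal blocks arbitrarily small, so it suffices to treat an irreducible protocol.

Fix $r>r_0>\rho$. By Theorem 1, $M/r_0$ is $p$-nonexpansive for some norm $|\cdot|$. Feasibility in (4) is preserved by transposition, with $Q^{-1}$ in place of $Q$. Transposing if necessary, we may assume $p<\infty$.

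Suppose $r$ is infeasible. Then the range of

$$Q\mapsto\big(Q,\ r^2Q-A_0^TQA_0,\ r^2Q-A_1^TQA_1\big)$$

misses the open cone of positive definite triples. Separation gives $\Sigma,\Sigma_0,\Sigma_1\succeq0$, not all zero, with

$$A_0\Sigma_0A_0^T+A_1\Sigma_1A_1^T=r^2(\Sigma_0+\Sigma_1)+\Sigma.\tag{9}$$

In particular, $\Sigma_0+\Sigma_1\ne0$.

Let $g_0,g_1$ be independent centered Gaussian vectors with covariances $\Sigma_0,\Sigma_1$. A single edge maps the two states $g_0\pm g_1$ to $A_0g_0\pm A_1g_1$. The two signs give the same distribution, so nonexpansiveness yields

$$\mathbb E|A_0g_0+A_1g_1|^p\le r_0^p\,\mathbb E|g_0+g_1|^p .$$

By (9), $A_0g_0+A_1g_1$ is distributed as $r(g_0+g_1)$ plus an independent centered vector. By Jensen's inequality, the left side is at least $r^p\,\mathbb E|g_0+g_1|^p>0$. This contradicts $r>r_0$. ∎

## Appendix D. Proof of Theorem 4

### D.1 Preliminary Lemmas

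Suppose a solver exists although $\mathbf H_ov=0$ for some type $o$ and some $v\ne0$. There is at least one other type, since the blocks together have rank $m$.

We have $\rho\le1$. Otherwise, add isolated nodes to an unstable product so that all types are present. The construction in (a)⇒(b) then violates (S1).

Call an edge *admissible* if exactly one of its ends has type $o$. Modify the protocol so that it first deletes the edges of every component that is not a single admissible edge. This keeps $\rho\le1$. From now on we use (S1) and (S2) only for the i.i.d. process that is uniform on all matchings of admissible edges, including the empty matching. This process is persistently connected, and the modification does not affect it. Write $\bar M$ for its mean update matrix.

Let $R_a$ be the span of all states that a node of type $a$ can reach, on any node set, from the initial states in (S2). This family is invariant, because a node can next stay isolated or be matched with an additional node whose state is still zero. Restrict to $R$, and then factor out the largest invariant family contained in $(\ker C_a)$. Properties (S1), (S2) and $\rho\le1$ survive. We may thus assume:

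- **(R)** Each $X_a$ has a basis of reachable node states.
- **(O)** No nonzero invariant family is contained in $(\ker C_a)$.

Let $V$ have $n$ nodes of each type $a\ne o$, and $kn$ nodes of type $o$, where $k\ge1$. Fix $n\ge2$, independently of $k$, so large that each basis vector in (R) can be reached while another node of the same type stays at zero.

Put $Y=\bigoplus_aX_a$, and let $\sigma:X_V\to Y$ add the states of the nodes of each type. Let $E$ be the map of $Y$ given by the updates of isolated nodes. Let $Z_0$ be the span of all vectors $\sigma(M(G)s)-E\sigma(s)$. It is already spanned by those in which $G$ has one edge. The conservation laws are exactly the functionals on $Y$ that vanish on $\mathrm{range}(E-I)+Z_0$.

Take the data $\mathbf z_i=\mathbf H_{a(i)}v$, for which $\mathbf x^*_{\rm LS}=v$. Its initial state $s^0$ satisfies $\sigma(s^0)=nb$, where $b=(B_a\mathbf H_av)_a$. This holds for every $k$, since $b_o=0$. Let $Z$ be the smallest $E$-invariant subspace containing $Z_0$ and $(E-I)b$.

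Finally, let $\mathcal V$ be the space of states $s$ such that all outputs of $\bar M^tFs$ tend to zero, for every finite product $F$ of protocol matrices, including $F=I$. It is invariant under permutations and under all $M(G)$.

**Lemma 5.** *If $\sigma(s)\in Z$, then $s\in\mathcal V$.*

*Proof.* Every finite sequence of admissible matchings has positive probability. Conditioning (S2) on such a sequence shows the following: if $s$ is reachable from some data, the outputs of $\bar M^tFs$ tend to the least-squares solution of those data. Permuting data among nodes of equal type does not change that solution. Hence $M(G)s-s$ and $Ps-s$ belong to $\mathcal V$ for every reachable $s$ and every permutation $P$.

Swap a node holding a basis vector $u$ from (R) with a node of the same type holding zero. It follows that $\mathcal V$ contains the state with $u$ and $-u$ at these two nodes and zero elsewhere. Such states and their permutations span $\ker\sigma$, so $\ker\sigma\subseteq\mathcal V$.

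It remains to show that $Z\subseteq\sigma(\mathcal V)$. Invariance of $\mathcal V$ under the empty graph makes $\sigma(\mathcal V)$ invariant under $E$. Any values at the two ends of an edge extend to a state in $\ker\sigma$, so $\sigma(\mathcal V)$ contains $Z_0$. It also contains $(E-I)b$, because $M(G)s^0-s^0\in\mathcal V$ for the empty graph $G$. ∎

**Lemma 6.** *If an equilibrium $e$ satisfies*

$$\sum_{a\ne o}\ell_a(e_a)+k\,\ell_o(e_o)=\ell(b)\quad\text{for every conservation law }\ell,\tag{10}$$

*then $C_ae_a=v$ for every $a$.*

*Proof.* Put $y=\sigma(e_V-s^0)$. By (10), every conservation law vanishes on $y$. Hence $y\equiv(E-I)y'$ modulo $Z$ for some $y'$. Also $(E-I)y=-n(E-I)b\in Z$. Therefore $E^ty'\equiv y'+ty$ modulo $Z$.

Along every trajectory, $\sigma(s(t))\equiv E^t\sigma(s(0))$ modulo $Z$. Applying (S1) with $\sigma(s(0))=y'$ forces $y\in Z$. By Lemma 5, $e_V-s^0\in\mathcal V$. The outputs of $\bar M^ts^0$ tend to $v$, while $\bar M^te_V=e_V$. The claim follows. ∎

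**Lemma 7.** *For every state $s$, the sequence $\bar M^ts$ converges to $e_V$ for some equilibrium $e$.*

*Proof.* The limit $s^\infty$ exists by (S1). For each admissible matching $G$,

$$\mathbb P(\mathcal G(t)=G)\ \mathbb E\|(M(G)-I)s(t)\|^2\le\mathbb E\|s(t+1)-s(t)\|^2\to0,$$

so $M(G)s^\infty=s^\infty$.

Let $i,j$ have the same type, and put $d=s_i^\infty-s_j^\infty$. The update of an isolated node fixes $d$. Matching $i$ and $j$ in turn with the same partner shows that every admissible edge fixes $(d,0)$. Thus $d$ spans an invariant family.

The state with $d$ at $i$, $-d$ at $j$ and zero elsewhere is fixed by $\bar M$, and lies in $\mathcal V$ by Lemma 5. So $C_{a(i)}d=0$, and (O) gives $d=0$. Hence $s^\infty=e_V$ for some $e$. Since $e$ is fixed by isolated nodes and by all admissible edges, it is an equilibrium. ∎

**Lemma 8.** *For every conservation law $\ell\ne0$, some equilibrium $e$ has $\ell_o(e_o)\ne0$.*

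*Proof.* In the chain defining the stages, let $U^j$ be the first family on which $\ell$ is nonzero. Then $\ell$ induces a nonzero conservation law on the stage $U^j/U^{j-1}$.

Start from a state with entries in $U^j$ and with $\sum_i\ell_{a(i)}(s_i)\ne0$. Its limit in Lemma 7 has both properties too. So the stage has a nonzero equilibrium.

Next, $\ell_o$ is nonzero on $U^j_o$. Suppose otherwise. Every edge has an end of type $o$, so $\ell_{a(i)}(s_i(t))$ would be constant in time at every node, for all states with entries in $U^j$. Starting with different values at two nodes of equal type would contradict Lemma 7.

By Theorem 2(ii), the stage has an equilibrium $\bar e$ with $\ell_o(\bar e_o)>0$. Lift it to a family $e'$ in $U^j$. The limit of $\bar M^te'_V$ gives an equilibrium in $U^j$ whose image in the stage is still $\bar e$. This equilibrium has $\ell_o(e_o)>0$. ∎

### D.2 Proof of Theorem 4

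*Necessity.* Let $\mathcal E$ be the space of equilibria and $\mathcal L$ the space of conservation laws. Define $T,T':\mathcal E\to\mathcal L^*$ by

$$(Te)(\ell)=\ell_o(e_o),\qquad(T'e)(\ell)=\sum_{a\ne o}\ell_a(e_a).$$

These maps do not depend on $k$. By Lemma 8, $T$ is onto. So for large $k$, the map $T'+kT$ has a right inverse of norm $O(1/k)$, and (10) has a solution $e=O(1/k)$. If $\mathcal L=0$, take $e=0$. But Lemma 6 gives $C_ae_a=v\ne0$ for every such $k$, a contradiction.

*Sufficiency.* Suppose every $Q_a=\mathbf H_a^T\mathbf H_a$ is positive definite, and let $\gamma=\min_a\lambda_{\min}(Q_a)$. With lazy Metropolis weights, use

$$\mathbf x_i(0)=Q_{a(i)}^{-1}\mathbf H_{a(i)}^T\mathbf z_i,\qquad\mathbf x_i(t+1)=\mathbf x_i(t)+\gamma Q_{a(i)}^{-1}\sum_jW_{ij}(t)\big(\mathbf x_j(t)-\mathbf x_i(t)\big).$$

In the inner product $\sum_i\mathbf x_i^TQ_{a(i)}\mathbf y_i$, each update is self-adjoint with spectrum in $[0,1]$. It fixes the states that agree across all current edges, and strictly shortens every other state. Hence a product over a window with connected union has norm less than one on the orthogonal complement of the consensus states. The bound is uniform over the finitely many windows of a given length.

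Suppose the persistent graph has $h$ edges, and choose $\kappa\ge1$ with $\lambda_\kappa\le1/2$. As in [1], ask these edges to appear one at a time, $\kappa$ steps apart. Given the past, a window of length $h\kappa$ then has connected union with probability at least $(q/2)^h$.

So every initial state converges exponentially in mean square to its orthogonal projection onto the consensus states. For the prescribed initial state, the common value is

$$\Big(\sum_iQ_{a(i)}\Big)^{-1}\sum_i\mathbf H_{a(i)}^T\mathbf z_i=\mathbf x^*_{\rm LS}.\qquad∎$$
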